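# Masking among conditional main effects: polynomial bounds for independent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional main effects (CMEs) are highly collinear, so several of them may jointly explain far more of a response than any single CME does. This paper bounds that masking for CMEs of arbitrary order. For independent balanced factors, the regression sum of squares of any $s$ CMEs is at most $47s^3$ times the largest sum of squares of a single CME, the maximum being taken over all orders. The bound does not depend on the number of factors or the orders in the model, and its exponent cannot be lowered to $1.62$. For independent factors whose levels have probability at least $\nu$, the best exponent is $\frac12\log_2(1/\nu)+O(1)$. In contrast, under the equicorrelated latent model with any correlation in $(0,1)$, two CMEs of high order can mask each other to any extent. For independent factors, the upper bound gives prediction guarantees for penalized CME regression without eigenvalue conditions.

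## 1 Introduction

This paper studies how well a set of *conditional main effects* (CMEs) can hide from statistics that examine one effect at a time. For binary factors $A$, $B$ and $C$, the CME $A|B+$ is the effect of $A$ among observations with $B$ at level $+$. The second-order CME $A|B{+}C{-}$ restricts further to $C$ at level $-$, and so on. We call a model *masked* when its effects jointly explain much more of the response than any single CME, inside or outside the model.

Masking matters because CME selection is driven by marginal statistics. In the method `cmenet` of Mak and Wu (2017), an effect enters the model, or is screened out, according to its inner product with the residual. Suppose that in a gene association study no gene has an appreciable remaining effect in any genetic background. One would like to conclude that no small model of conditional effects has been missed. Is this conclusion justified?

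CMEs were proposed by Wu (2015) and Su and Wu (2017) for de-aliasing designed experiments, and Sabbaghi (2020) worked out their aliasing algebra. Mak and Wu (2017) took them to observational data and listed higher-order CMEs as future work. Xie and Deng (2026) extended the selection method to generalized linear models. To our knowledge, the masking question has not been considered.

The usual tool for such questions is the smallest sparse eigenvalue of the correlation matrix (see, e.g., Das and Kempe, 2011). For CMEs this eigenvalue is zero, and even linearly independent models can be exponentially ill-conditioned. We show that, for independent factors, masking is nevertheless only *polynomial* in the model size $s$. The reason is that a badly conditioned CME model can always be rewritten, with small coefficients, in terms of other CMEs. In the language of Kelner et al. (2023), the CMEs form their own $\ell_1$-representation. They thus provide a natural ill-conditioned family of the kind sought in Question 2.2 of that paper.

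The closest bounds we know that are free of both dimension and order are exponential in $s$. They come from quantum information, where standardized CMEs of independent balanced factors are examples of stabilizer states. Kalra and Sinha (2025) bound the $\ell_1$-norm of the coefficients of a unit vector spanned by $s$ linearly independent stabilizer states by $s^{O(s)}$. Dutt (2026) and Sinha and Lovitz (2026) obtain $2^{O(s)}$ when other stabilizer states may be used. We obtain polynomial bounds for the CME subfamily, and make no claim about general stabilizer states. De et al. (2016) prove a polynomial non-cancellation bound in a different, linearly independent setting, that of noisy point masses.

Two ingredients of our proof have precedents. Eliminating the most frequent of the three states of a factor is the counting device used for conjunctions by Basu et al. (2008) and Chen and Moitra (2019). Passing inductively to a longer decomposition with smaller coefficients is also the approach of Dutt (2026). The new step is a one-factor inequality that can be iterated with no loss.

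The remaining sections proceed as follows. Section 2 defines masking and shows why eigenvalue bounds fail. Section 3 gives upper and lower bounds for independent factors, and Section 4 treats the latent model. Section 5 derives consequences for penalized selection, and Section 6 lists open problems.

## 2 Background and motivation

### 2.1 CMEs of arbitrary order

Let $x=(x_1,\dots,x_p)\in\{-1,+1\}^p$ have distribution $P$, and write $\langle f,g\rangle=\mathbb E fg$ and $\|f\|^2=\mathbb Ef^2$. Here $P$ may be a population or the empirical distribution of a design. A *cell* is a set $C$ obtained by fixing the levels of some factors, and its *order* is the number of factors fixed. Its standardized indicator is $u_C=\mathbf 1_C/\sqrt{P(C)}$.

Except in Section 4, we assume:

> **(I$_\nu$)** The factors are independent, and each level of each factor has probability at least $\nu\in(0,1/2]$.

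The case $\nu=1/2$ is called *balanced*. It covers full factorial designs and the latent model of Mak and Wu (2017) at $\rho=0$. Let $\bar x_j$ denote $x_j$ standardized to mean zero and variance one.

**Definition 1 (CME of order $k$).** Let $C$ be a cell of order $k$ that does not fix factor $j$. The *CME of $j$ given $C$* is $\psi_{j|C}=\bar x_j\,u_C$.

Each CME has mean zero and norm one, and there are $p3^{p-1}$ in total. In the balanced case, those of orders 0 and 1 are the normalized main effects and CMEs of Mak and Wu (2017). In the unbalanced case we center the parent factor, so that $\psi_{j|C}$ is the two-sample contrast within $C$. CMEs with the same parent $j$ are *siblings*.

### 2.2 The masking ratio

Let $y$ be a square-integrable response. For a set $\mathcal M$ of CMEs, let $\Pi_{\mathcal M}$ be the orthogonal projection onto its span, and put
$$\mathrm{SS}_{\mathcal M}(y)=\|\Pi_{\mathcal M}y\|^2,\qquad \mathrm{SS}_{\max}(y)=\max_{\psi}\langle y,\psi\rangle^2 ,$$
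where the maximum is over all CMEs.

**Definition 2 (Masking ratio and exponent).** The *masking ratio* $\Gamma_\nu(s)$ is the supremum of $\mathrm{SS}_{\mathcal M}(y)/\mathrm{SS}_{\max}(y)$ over all $p$, all $P$ satisfying (I$_\nu$), all $|\mathcal M|\le s$, and all $y$ with $\mathrm{SS}_{\max}(y)>0$. The *masking exponent* is
$$\kappa^*(\nu)=\limsup_{s\to\infty}\frac{\log\Gamma_\nu(s)}{\log s}.$$

An orthogonal family of effects would have ratio $s$. For CMEs of order at most $k$, there is the elementary bound
$$\mathrm{SS}_{\mathcal M}(y)\le 2^ks\,\mathrm{SS}_{\max}(y).$$
Indeed, varying the conditioning levels of one CME gives at most $2^k$ orthonormal CMEs, whose span is that of a set of ordinary factorial effects. Summing over the model gives the bound. This settles low orders, but it leaves open whether $\Gamma_\nu(s)$ is even polynomial in $s$.

### 2.3 Failure of eigenvalue bounds

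The correlation matrix of all CMEs is singular, since $A$ is a linear combination of $A|B+$ and $A|B-$. Discarding exact dependencies does not help. All proofs are given in the Appendix.

**Proposition 1 (Exponential ill-conditioning).** *For every $m\ge1$ there is a model $\mathcal M$ of $6m+1$ linearly independent siblings, on independent balanced factors, and a nonzero $y$ in its span such that*
$$\mathrm{SS}_{\mathcal M}(y)\ \ge\ 4^m\max_{\psi\in\mathcal M}\langle y,\psi\rangle^2 .$$
*One effect in $\mathcal M$ has variance inflation factor at least $4^m$.*

A polynomial bound must therefore use CMEs outside the model.

## 3 Masking for independent factors

### 3.1 Upper bounds

Define
$$\kappa=\begin{cases}3,&\nu=1/2,\\ \tfrac12\log_2(1/\nu)+7,&\nu<1/2.\end{cases}\tag{1}$$
The main step concerns cells.

**Theorem 1 (Short representations).** *Assume (I$_\nu$). If $f$ is a linear combination of $s$ cell indicators, then*
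$$f=\sum_C a_Cu_C\qquad\text{with}\qquad \sum_C|a_C|\le s^{\kappa/2}\|f\| .$$
*If the given cells have order at most $k$, only cells of order at most $(5k+1)(1+\ln s)$ are needed. For each $\delta>0$, the constant $7$ in (1) can be replaced by $2+\delta$ when $\nu$ is sufficiently small.*

No assumption is made on the original coefficients. For example, the theorem applies to any sum of regression trees with $s$ leaves in total, whatever their depths. Converting cells to CMEs answers our question.

**Theorem 2 (Polynomial masking).** *Assume (I$_\nu$), and let $\mathcal M$ consist of $s$ CMEs of order at most $k$. Put $B_\nu=(1+\sqrt{1-\nu})/\sqrt\nu$ and $k^*=(5k+6)(1+\ln 2s)$.*

*(a) Every $f$ in the span of $\mathcal M$ can be written as $\sum_\psi\beta_\psi\psi$, using CMEs of order at most $k^*$, with $\sum_\psi|\beta_\psi|\le B_\nu(2s)^{\kappa/2}\|f\|$.*

*(b) For every response $y$,*
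$$\mathrm{SS}_{\mathcal M}(y)\le B_\nu^2(2s)^{\kappa}\,\mathrm{SS}_{\max}(y),$$
*and the maximum may be restricted to CMEs of order at most $k^*$.*

*In particular, $\Gamma_{1/2}(s)\le 47s^3$.*

Taking $y$ in the span of $\mathcal M$ shows that, for independent balanced factors, every nonzero $s$-term CME signal has squared correlation at least $1/(47s^3)$ with some single CME.

### 3.2 Splitting and elimination

The proof removes one factor at a time. Each term fixes this factor at $+$, fixes it at $-$, or leaves it free. Split $f$ orthogonally into a component along the most frequent of these three states and a remainder. The remainder involves at most two thirds of the terms, so by induction it is cheap to represent.

There are then two possibilities. If the remainder has appreciable norm, the main component has lost enough norm to pay for it. If the remainder is tiny, a multiple of it can be added to the main component at little cost, and the multiple can be chosen to eliminate a whole class of terms. The drop in the number of terms then pays for the remainder. With $\kappa$ as in (1), one such move always breaks even. This is why the number of factors does not appear in the bound.

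### 3.3 Lower bounds

**Theorem 3 (Superlinear masking).** *For all $\nu\in(0,1/2]$ and $s\ge1$,*
$$\Gamma_\nu(s)\ \ge\ \frac{s^{\log_2T}}{2T},\qquad T=\frac{2}{\sqrt\nu\,(1+\sqrt\nu)} .$$
*For $\nu=1/2$, the same holds with $T=(16+4\sqrt2)/7\approx3.094$.*

Theorems 2 and 3 together determine the masking exponent up to an additive constant.

| Setting | Lower bound on $\kappa^*(\nu)$ | Upper bound on $\kappa^*(\nu)$ |
|---|---|---|
| $\nu=1/2$ | $1.629$ | $3$ |
| any $\nu$ | $\frac12\log_2(1/\nu)+1-\log_2(1+\sqrt\nu)$ | $\frac12\log_2(1/\nu)+7$ |
| $\nu\to0$ | $\frac12\log_2(1/\nu)+1-o(1)$ | $\frac12\log_2(1/\nu)+2+o(1)$ |

The example behind the general lower bound is genetically natural. It is built from a trait that depends on whether *any* of about $2/\sqrt\nu$ rare variants is present. Two cells describe this trait exactly, but no single cell captures more than a fraction of about $\sqrt\nu/2$ of it.

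## 4 Masking under the latent model

In the latent model of Mak and Wu (2017), $x_j=\mathrm{sgn}(z_j)$, where $z$ is standard equicorrelated normal with correlation $\rho$. In this section we use that paper's coding, in which the CME of $j$ given $C$ is the column $x_j\mathbf 1_C$. At $\rho=0$ this agrees with Definition 1 up to scale, so masking is at most $47s^3$.

**Theorem 4 (Unbounded masking).** *Fix $\rho\in(0,1)$ and $\eta>0$. For some $p$, there are two sibling CMEs whose difference is nonconstant and has squared correlation at most $\eta$ with every CME of every order.*

Every factor here is marginally balanced, but conditioning on many factors at $+$ makes the level $-$ rare for all the others. The rare-variant example then applies inside that cell. The orders of the two CMEs grow as $\eta\to0$, and the theorem makes no claim for bounded order.

## 5 Consequences for penalized selection

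### 5.1 Stationary points

Consider an $n$-run design whose empirical distribution satisfies (I$_\nu$), such as a replicated full factorial. Let $y=\mu+e$ with $\mu$ centered and $e\sim N(0,\sigma^2I_n)$. Consider the criterion
$$Q(\beta)=\tfrac12\Big\|y-\sum_\psi\beta_\psi\psi\Big\|^2+\mathrm{pen}(\beta)$$
over all CMEs, where $\|\cdot\|$ is the empirical norm and the penalty is $\lambda$-Lipschitz in each coordinate. This includes the LASSO and MC+ penalties. It also includes the `cmenet` penalty with $\lambda=\lambda_s+\lambda_c$, for any assignment of each effect to one sibling group and one cousin group. Call $\hat\beta$ *stationary* if the directional derivatives of $Q$ along the coordinate axes are all nonnegative.

**Corollary 1 (Oracle inequality for all stationary points).** *In this setting, let $\lambda_0=\sigma\{2\ln(2p3^{p-1}/\delta)/n\}^{1/2}$. With probability at least $1-\delta$, every stationary point, with fit $\hat\mu$ and $\hat s$ nonzero coefficients, satisfies*
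$$\|\hat\mu-\mu\|^2\le\min_{\mathcal M}\Big\{\|\mu-\Pi_{\mathcal M}\mu\|^2+\Gamma_\nu(|\mathcal M|+\hat s)\,(\lambda+\lambda_0)^2\Big\}.$$

For a balanced design, an $s$-term truth and $\lambda\asymp\lambda_0$, the error is $O\{\sigma^2(s+\hat s)^3p/n\}$ at fixed $\delta$. The bound involves the observed model size $\hat s$. It says that any *parsimonious* output of coordinate descent predicts well, although $Q$ need not be convex.

### 5.2 Observational data

Now let the $n$ rows be drawn independently from a known $P$ satisfying (I$_\nu$), with independent Gaussian noise as above. Write $\|\cdot\|_n$ for the empirical norm. Let $\mu$ be a combination of $s$ CMEs of order at most $k$, and let $\mathcal H$ be the set of CMEs of order at most $K$, for an integer $K\ge k^*$.

**Corollary 2 (LASSO without design conditions on the CMEs).** *In this setting, let $\hat\mu$ be the fit minimizing*
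$$\tfrac12\Big\|y-\sum_{\psi\in\mathcal H}\beta_\psi\psi\Big\|_n^2+\lambda\sum_{\psi\in\mathcal H}\|\psi\|_n|\beta_\psi|,\qquad \lambda=\sigma\{2\ln(2|\mathcal H|/\delta)/n\}^{1/2}.$$
*With probability at least $1-2\delta$,*
$$\|\hat\mu-\mu\|_n^2\le 4\delta^{-1}B_\nu(2s)^{\kappa/2}\lambda\|\mu\| .$$

Since $|\mathcal H|\le p(2p+1)^K$, the sample size needed for small in-sample error is polynomial in $s$, $K$ and $\ln p$ at fixed $\nu$. This is the standard slow rate for the LASSO (Bühlmann and van de Geer, 2011). The difference is that Theorem 2 replaces the $\ell_1$-norm of the true coefficients, which can be exponentially larger than $\|\mu\|$, by a polynomial multiple of $\|\mu\|$.

## 6 Conclusion and future work

For independent factors, CMEs of any order mask one another only polynomially, with an exponent governed by the rarest level. Under the latent model with $0<\rho<1$, no bound that is uniform in the order exists.

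Three problems remain. First, we have not found the exact exponent, which lies between $1.629$ and $3$ in the balanced case. Second, our representation may raise the order from $k$ to $O(k\ln s)$, and we do not know whether this is necessary. Third, it would be useful to know which dependent distributions, such as Markov models of genetic linkage, retain polynomial masking. Our results concern what marginal statistics can detect, and do not reduce the cost of computing them.

# Appendices

## A Proof of Proposition 1

Take a parent factor $x_0$ and $m$ triples of conditioning factors, with levels written as $0$ and $1$. The first cell is the all-zero point. For $i=1,\dots,m$, fix the triples before the $i$-th at $010$ and those after it at $000$, and take six cells in triple $i$:
$$\{000,001\},\quad\{001,101\},\quad\{101,111\},\quad\{111,110\},\quad\{100\},\quad\{000,100,010,110\}.$$
The point $000$ of block $i$ is the point $010$ of block $i-1$, or the first cell if $i=1$. In the order listed, each cell contains exactly one point not in the earlier cells. Hence the $6m+1$ indicators are a basis for the functions supported on their union.

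Let $F$ be the function in this span that equals $1$ on the first cell and sums to zero on every other cell. If $F=v$ at the point $000$ of a block, then $F=v$ at $110$, $F=0$ at $100$, and so $F=-2v$ at $010$. Thus $|F|=2^m$ at the last point.

Let $\mathcal M$ consist of the CMEs of $x_0$ given these cells, and let $y=x_0F$. Then $y$ is orthogonal to all of them except the first, $\psi_1$. Moreover $\langle y,\psi_1\rangle^2=8^{-m}$ and $\|y\|^2\ge4^m8^{-m}$. If $\Sigma$ is the correlation matrix of $\mathcal M$, then $\|y\|^2=(\Sigma^{-1})_{11}\langle y,\psi_1\rangle^2$, so $(\Sigma^{-1})_{11}\ge4^m$. ∎

## B Proof of Theorem 1

Put $\gamma=\kappa/2$. The functions of $x_1$ form a plane containing three unit vectors: the standardized indicators $u_+,u_-$ of the two levels, which are orthogonal, and $u_*=1$. Sorting the $s$ terms of $f$ gives
$$f=u_+F_++u_-F_-+u_*F_*,$$
where $F_t$ is a sum of $z_ts$ terms in the remaining factors and $z_++z_-+z_*=1$.

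For a unit vector $w$ in the plane, set $d(w)=1-z_t$ and $|w|_1=1$ if $w=u_t$. Otherwise set $d(w)=1$, and let $|w|_1$ be the $\ell_1$-norm of the coordinates of $w$ in the basis $(u_+,u_-)$.

Given a basis $(w,w')$ of unit vectors, write $f=wG+w'G'$. Then $G$ is a linear combination of the $F_t$, in which $F_t$ does not occur if $w'=u_t$. So $G$ has at most $d(w')s$ terms, and likewise $G'$ has at most $d(w)s$. Define
$$W(w,w')=|w|_1\,d(w')^\gamma\|G\|+|w'|_1\,d(w)^\gamma\|G'\| .$$
Let $u$ be a vector $u_t$ with the largest $z_t$. Put $u^\perp=u_\mp$ if $u=u_\pm$, and $u^\perp=\bar x_1$ if $u=u_*$.

**Lemma 1 (One-factor inequality).** *If $\|f\|=1$, then $W\le1$ for at least one of the following bases:*

*(i) $(u,u^\perp)$;*

*(ii) $(u,v)$, where $v$ is one of the other two vectors among $u_+,u_-,u_*$;*

*(iii) $(u_+,u_-)$, allowed only if $z_++z_-\ge1/5$.*

*Proof.* Suppose that $W>1$ for all these bases. Let $\epsilon=d(u)\le2/3$ and $b=|u^\perp|_1\epsilon^\gamma$. Since $\gamma\ge3/2$, we have $b\le\sqrt2(2/3)^{3/2}<1$. Write $f=ug+u^\perp h$, with $\|g\|=\cos\omega$, $\|h\|=\sin\omega$ and $\omega\in[0,\pi/2]$.

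Basis (i) gives $1<\cos\omega+b\sin\omega$. Because $1-\cos\omega=\tan(\omega/2)\sin\omega$, it follows that
$$\tan(\omega/2)<b,\qquad\text{and hence}\qquad\sin\omega\le\frac{2b}{1+b^2}.\tag{2}$$
In particular $\epsilon>0$.

For basis (ii), write $v=u\cos\theta\pm u^\perp\sin\theta$ with $\theta\in(0,\pi/2]$, and let $z$ be the fraction of terms of type $v$. Then $f=u(g\mp h\cot\theta)\pm vh/\sin\theta$, so
$$1<W(u,v)=(1-z)^\gamma\|g\mp h\cot\theta\|+\epsilon^\gamma\,\frac{\sin\omega}{\sin\theta}.\tag{3}$$

**The case $\nu<1/2$.** Let $L_0=4+2\sqrt2$, $L=4+4/\sqrt\nu$, and
$$\Theta(\gamma)=\frac{\{1+L_0(2/3)^\gamma\}^2}{1-(7/8)^\gamma}.$$
We derive a contradiction whenever
$$\gamma\ge3\qquad\text{and}\qquad4^\gamma\ge L\,\Theta(\gamma).\tag{4}$$
The choice (1) satisfies (4). Indeed, $\gamma\ge3.75$ and $4^\gamma=128/\sqrt\nu$, while $L\le L_0/\sqrt\nu$ and $\Theta(\gamma)\le\Theta(3.75)<16$. Since $\Theta(\gamma)\to1$ as $\gamma\to\infty$, the choice $\kappa=\frac12\log_2(1/\nu)+2+\delta$ also satisfies (4) for small $\nu$.

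As $u$ is most frequent, $\epsilon\le1-z$. Using $\cot\theta+1/\sin\theta=\cot(\theta/2)$ and $\sin\omega\le2b$ in (3) gives
$$1<(1-z)^\gamma\big\{1+2|u^\perp|_1\cot(\theta/2)\,\epsilon^\gamma\big\}.$$
Let $q\in[\nu,1/2]$ be the probability of the rarer level of $x_1$. The three angles among $u_+,u_-,u_*$ have sines $1$, $\sqrt{1-q}$ and $\sqrt q$, and $|u^\perp|_1\le\min(\sqrt2,1+\sqrt q)$. So one choice of $v$, with fraction $z'$, has $\theta\ge\pi/4$ and $2|u^\perp|_1\cot(\theta/2)\le L_0$. The other choice, with fraction $z=\epsilon-z'$, has $\cot(\theta/2)\le2/\sqrt q$ and $2|u^\perp|_1\cot(\theta/2)\le L$. Therefore
$$(1-z')^{-\gamma}<1+L_0\epsilon^\gamma,\qquad(1-z)^{-\gamma}<1+L\epsilon^\gamma.\tag{5}$$

If $z'\ge\epsilon/2$, then since $\epsilon\le2/3$,
$$(1-z')^{-\gamma}-1\ge(1-\epsilon/2)^{-3}-1\ge\tfrac32\epsilon+\tfrac32\epsilon^2+\tfrac54\epsilon^3\ge\tfrac{55}{8}\epsilon^3>L_0\epsilon^\gamma,$$
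contrary to (5). Hence $z>\epsilon/2$.

Suppose $\epsilon\le1/4$. Bernoulli's inequality gives $\Theta(\gamma)\ge8/\gamma$, so (4) and (5) yield
$$\gamma z<L\epsilon^\gamma\le4\epsilon L4^{-\gamma}\le\gamma\epsilon/2,$$
a contradiction.

Suppose $\epsilon>1/4$, so that $z>1/8$. Since $\epsilon+(1-z)=1+z'$, we have $\epsilon(1-z)\le(1+z')^2/4$. Also $(1+z')^\gamma\le(1-z')^{-\gamma}<1+L_0(2/3)^\gamma$. The second inequality in (5) now gives
$$1-(7/8)^\gamma<1-(1-z)^\gamma<L\{\epsilon(1-z)\}^\gamma<L4^{-\gamma}\{1+L_0(2/3)^\gamma\}^2,$$
contrary to (4).

**The case $\nu=1/2$, $\gamma=3/2$.** Put $d_\pm=1-z_\pm$. By Cauchy–Schwarz, $W(u_+,u_-)^2\le d_+^3+d_-^3$. If this sum were at most $1$, then $z_++z_-\ge1/5$, because $2(4/5)^3>1$, and basis (iii) would succeed. Hence
$$d_+^3+d_-^3>1.\tag{6}$$
We have $d_\pm\ge\epsilon$ and $d_++d_-=1+z_*\le2-\epsilon$, so $d_+^3+d_-^3\le\epsilon^3+(2-2\epsilon)^3$. The right side is convex in $\epsilon$ and is below $1$ at both $0.526$ and $2/3$. Thus $\epsilon<0.526$.

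*Subcase $u=u_*$.* Here $b=\sqrt2\,\epsilon^{3/2}$, and (3) reads
$$1<d_\pm^{3/2}\|g\mp h\|+b\sin\omega .$$
Since $\|g-h\|^2+\|g+h\|^2=2$, one of the two quantities $d_\pm^{3/2}\|g\mp h\|$ is at most $H$, where $H^{-2}=(d_+^{-3}+d_-^{-3})/2$. By (2), a contradiction follows once we show
$$H\le r(\epsilon):=\frac{1-2\epsilon^3}{1+2\epsilon^3}.$$

Let $\epsilon\le0.44$. Since $d_++d_-=2-\epsilon$, Jensen's inequality gives $H\le(1-\epsilon/2)^{3/2}$. The function $\{1-(1-\epsilon/2)^{3/2}\}/\epsilon$ is decreasing, and $\{1-r(\epsilon)\}/\epsilon=4\epsilon^2/(1+2\epsilon^3)$ is increasing. So it suffices to check $\epsilon=0.44$, where $0.78^{3/2}<0.69$ and $r(0.44)>0.70$.

Let $\epsilon\ge0.44$, and put $S=2-\epsilon$. Inequality (6) says that $d_+d_-<(S^3-1)/(3S)$. Hence
$$H^2=\frac{2(d_+d_-)^3}{d_+^3+d_-^3}<2\Big(\frac{S^3-1}{3S}\Big)^3=:\bar H(\epsilon)^2 .$$
Both $\bar H$ and $r$ are decreasing, so the following values cover $[0.44,0.526]$:
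$$\bar H(0.44)<0.654<r(0.47),\qquad\bar H(0.47)<0.597<r(0.5),\qquad\bar H(0.5)<0.543<r(0.526).$$

*Subcase $u=u_+$* (the subcase $u=u_-$ is symmetric). Here $b=\epsilon^{3/2}$ and $d_+=\epsilon$. For $\epsilon<0.526$ we have $(1-0.1\epsilon)^3+\epsilon^3\le1$, so (6) forces $z_-<0.1\epsilon$ and $z_*>0.9\epsilon$. Taking $v=u_*$ in (3) gives
$$1<a\cos\omega+c\sin\omega,\qquad a=(1-0.9\epsilon)^{3/2},\qquad c=a+\sqrt2\,\epsilon^{3/2}.$$
The function $c$ is convex in $\epsilon$, with $c(0)=1$, $c(0.4)<0.87$ and $c(0.526)<0.922$.

If $\epsilon\le0.4$, then $c\le1$, and (2) gives $(1-a)/\epsilon<2\sqrt\epsilon/(1+\epsilon^3)$. On this range the left side is decreasing and the right side is increasing. At $\epsilon=0.4$ they equal $1.22$ and less than $1.19$, respectively, a contradiction.

If $0.4\le\epsilon<0.526$, then $a\le0.512$ and $c<0.922$. Also $\tan(\omega/2)<0.382$ by (2), so $\omega<42^\circ$. The function $0.512\cos\omega+0.922\sin\omega$ is increasing on $[0^\circ,42^\circ]$ and is below $0.998$ at $42^\circ$. This final contradiction proves the lemma. ∎

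**The $\ell_1$ bound.** We use induction on $p$. The cases $p=0$ and $f=0$ are trivial, so normalize $\|f\|=1$ and take the basis $(w,w')$ from Lemma 1. By induction, $G$ and $G'$ have cell representations of $\ell_1$-norm at most $\{d(w')s\}^\gamma\|G\|$ and $\{d(w)s\}^\gamma\|G'\|$. If $w$ or $w'$ equals $\bar x_1$, expand it in $u_+,u_-$. By independence, a product of standardized indicators on disjoint sets of factors is again a standardized indicator. We obtain a representation of $f$ of $\ell_1$-norm at most $s^\gamma W(w,w')\le s^\gamma$.

**The order bound.** Each output cell arises from a path of this recursion. Along the path, the sets of surviving original terms form a decreasing sequence of nonempty sets. Consider a step at which the output cell fixes the current factor.

If $z_++z_-<1/5$ at this step, then $u=u_*$ and basis (i) or (ii) is used. The path must then take the branch that discards the terms of type $*$. This divides the number of survivors by more than $5$, so it happens at most $\ln s$ times.

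To count the other steps, let $n_i$ be the size of the last surviving set that contains term $i$. At most $l$ terms have $n_i\le l$, so $\sum_i1/n_i\le1+\ln s$. Term $i$ fixes at most $k$ factors, and contributes at most $1/n_i$ to $z_++z_-$ at each of them. Hence the sum of $z_++z_-$ along the path is at most $k(1+\ln s)$, and at most $5k(1+\ln s)$ steps have $z_++z_-\ge1/5$. Adding the two counts proves the claim. ∎

## C Proof of Theorem 2

Suppose $C'$ is obtained from $C$ by fixing $x_j=\pm1$, a level of probability $\alpha\le1-\nu$. Then
$$u_{C'}=\sqrt\alpha\,u_C\pm\sqrt{1-\alpha}\;\psi_{j|C}.$$
Since $B_\nu\ge(1+\sqrt\alpha)/\sqrt{1-\alpha}$, we have $\sqrt\alpha B_\nu+\sqrt{1-\alpha}\le B_\nu$. By induction on the order, every $u_C-\mathbb Eu_C$ is therefore a combination of CMEs of order less than that of $C$, with $\ell_1$-norm at most $B_\nu$.

A function $f$ in the span of $\mathcal M$ is a combination of $2s$ cells of order at most $k+1$. Apply Theorem 1. Since $\mathbb Ef=0$, we may write $f=\sum_Ca_C(u_C-\mathbb Eu_C)$, which gives (a).

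For (b), apply (a) to $f=\Pi_{\mathcal M}y$:
$$\|f\|^2=\langle y,f\rangle\le B_\nu(2s)^{\kappa/2}\|f\|\max_\psi|\langle y,\psi\rangle| .$$
Finally, $B_{1/2}=1+\sqrt2$ and $8(1+\sqrt2)^2<47$. ∎

## D Proof of Theorem 3

Write $M(F)=\max_C|\langle F,u_C\rangle|$. Suppose that, on some block of factors, the projection of a nonzero function $F$ onto the span of two cell indicators has squared norm at least $TM(F)^2$.

Take $r$ independent copies of the block and a balanced parent factor $x_0$, and let $y=x_0F_1\cdots F_r$. Let $\mathcal M$ consist of the $2^r$ CMEs of $x_0$ given a product of the chosen cells. Projections factor over blocks, so $\mathrm{SS}_{\mathcal M}(y)\ge T^rM(F)^{2r}$.

Every cell also factors over blocks, so $M(y)\le M(F)^r$. Every CME is a combination of two standardized cell indicators with $\ell_1$-norm at most $\sqrt2$. Hence $\mathrm{SS}_{\max}(y)\le2M(F)^{2r}$, and $\Gamma_\nu(2^r)\ge T^r/2$. Taking $r=\lfloor\log_2s\rfloor$ gives the stated bound. It remains to construct $F$. In both constructions the two cells are the whole space and the all-plus point $C_0$.

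*General $\nu$.* Take $m$ factors with $P(x_j=-1)=\nu$, where $m$ is the largest integer such that
$$q:=(1-\nu)^m\ge\frac{1-\sqrt\nu}{1+\sqrt\nu}.$$
Let $F=1-(1+\sqrt\nu)\mathbf 1_{C_0}$. If $C$ fixes some factor at $-$, then $\langle F,u_C\rangle=\sqrt{P(C)}\le\sqrt\nu$. Otherwise $C\supseteq C_0$, and
$$\langle F,u_C\rangle=\sqrt{P(C)}-\frac{(1+\sqrt\nu)q}{\sqrt{P(C)}}.$$
This is increasing in $P(C)\in[q,1]$, so it lies between $-\sqrt{\nu q}$ and $1-(1+\sqrt\nu)q\le\sqrt\nu$. Thus $M(F)^2\le\nu$. The function $F$ is its own projection, and by the maximality of $m$,
$$\|F\|^2=1-(1-\nu)^{m+1}>\frac{2\sqrt\nu}{1+\sqrt\nu}.$$

*The case $\nu=1/2$.* Take three factors and let $t=(\sqrt8-2)/3$. Let $F$ equal $-1,\,1,\,t,\,0$ at the points with $0,1,2,3$ minus signs, respectively. The sums of $F$ over cells are:

- at most $1$ in absolute value, for single points;
- $0$, $1+t$ or $t$, for two-point cells;
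- $1+t$ or $1+2t$, for four-point cells;
- $\sqrt8$, for the whole space.

Each is at most $\sqrt{|C|}$ in absolute value, so $M(F)^2\le1/8$. The projection of $F$ has squared norm $\frac18\{1+(1+\sqrt8)^2/7\}=\frac18(16+4\sqrt2)/7$. ∎

## E Proof of Theorem 4

Given the common normal component of $z$, the factors are independent, and each equals $-1$ with the same probability $\xi\in(0,1)$. The law of $\xi$ has full support on $(0,1)$. Put $J(a,l)=\mathbb E\,\xi^a(1-\xi)^l$. For $0<\delta<1$,
$$J(a+1,l)\le\delta J(a,l)+(1-\delta)^l,\qquad J(a,l)\ge c_{a,\delta}(1-\delta/2)^l$$
with $c_{a,\delta}>0$. Hence
$$\tau_l:=\sup_{a\in\{0,1\},\ l'\ge l}\frac{J(a+1,l')}{J(a,l')}\longrightarrow0\qquad(l\to\infty).$$

Take $p=1+l+m$ factors: a parent $x_0$, a group of $l$, and a group of $m$. Let $D$ be the cell fixing the first group at $+$, and let $E$ be the event that some factor in the second group is at $-$. Then $D\setminus E$ is a cell, and
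$$f=x_0\mathbf 1_D-x_0\mathbf 1_{D\setminus E}=x_0\mathbf 1_{D\cap E}$$
is a difference of two siblings. By Bonferroni's inequality,
$$\|f\|^2=P(D\cap E)\ge mJ(1,l)(1-m\tau_l).$$

Let $C$ be a cell that meets $D$, and put $C'=C\cap D$. Then
$$\langle f,u_C\rangle^2\le P(C'\cap E)\,P(E\mid C').$$
If $C'$ fixes a factor of the second group at $-$, this is at most $J(1,l)$. Otherwise $C'$ fixes at most one factor at $-$ and at least $l$ at $+$. In that case $P(E\mid C')\le m\tau_l$, and the bound is at most $m\tau_l\|f\|^2$. So with $M=\max_C|\langle f,u_C\rangle|$, and once $m\tau_l<1$,
$$\frac{M^2}{\|f\|^2}\le\max\Big\{m\tau_l,\ \frac1{m(1-m\tau_l)}\Big\}.$$
This can be made arbitrarily small by choosing $m$ large and then $l$ large.

Finally, let $w=x_j\mathbf 1_C$ be any CME. Then $\mathrm{Var}(w)\ge P(C)/2$, since either $w=x_j$ or $P(C)\le1/2$. Splitting $C$ by the level of $x_j$ gives $|\mathbb Efw|\le\sqrt2M\sqrt{P(C)}$. Also $|\mathbb Ef|\le M$ and $|\mathbb Ew|\le\sqrt{P(C)}$. Therefore
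$$\mathrm{Corr}(f,w)^2\le\frac{2(1+\sqrt2)^2M^2}{\|f\|^2-M^2},$$
which is at most $\eta$ for suitable $m$ and $l$. ∎

## F Proofs of Corollaries 1 and 2

*Corollary 1.* Stationarity and the Lipschitz condition give $|\langle y-\hat\mu,\psi\rangle|\le\lambda$ for every CME $\psi$. By a Gaussian union bound, $|\langle e,\psi\rangle|\le\lambda_0$ for every $\psi$ with probability at least $1-\delta$. On this event, $\mathrm{SS}_{\max}(\mu-\hat\mu)\le(\lambda+\lambda_0)^2$.

Let $\mathcal U$ be the union of $\mathcal M$ and the fitted model. Since $\hat\mu$ lies in the span of $\mathcal U$,
$$\|\mu-\hat\mu\|^2=\|\mu-\Pi_{\mathcal U}\mu\|^2+\mathrm{SS}_{\mathcal U}(\mu-\hat\mu).$$
The first term is at most $\|\mu-\Pi_{\mathcal M}\mu\|^2$, and the second is at most $\Gamma_\nu(|\mathcal M|+\hat s)(\lambda+\lambda_0)^2$. ∎

*Corollary 2.* Let $\beta^*$ be the representation of $\mu$ from Theorem 2(a), and write $N(\beta)=\sum_\psi\|\psi\|_n|\beta_\psi|$. With probability at least $1-\delta$, we have $|\langle e,\psi\rangle_n|\le\lambda\|\psi\|_n$ for all $\psi\in\mathcal H$. On this event, comparing the criterion at $\hat\beta$ and $\beta^*$ gives
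$$\tfrac12\|\hat\mu-\mu\|_n^2\le\lambda N(\hat\beta-\beta^*)+\lambda N(\beta^*)-\lambda N(\hat\beta)\le2\lambda N(\beta^*).$$
Since $\mathbb E\|\psi\|_n\le1$, Markov's inequality gives $N(\beta^*)\le\delta^{-1}B_\nu(2s)^{\kappa/2}\|\mu\|$ with probability at least $1-\delta$. Combining the two events completes the proof. ∎
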